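# The Scores of Centered Kernel Semi-Supervised Learning for Arbitrary Kernels and Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mai & Couillet (2018) computed the limiting class means and variances of the scores of centered kernel regularization, for the linear kernel and two isotropic Gaussian classes. This article determines the whole empirical law of the scores, with a polynomial error bound, for any positive semidefinite kernel and independent data of any distribution and dimension. Beyond a normalization, the only hypothesis is a moment of order $q>2$ on linear functionals of the features. The result is false for $q=2$. The score of a point $x$ behaves as $m(x)+\sigma(x)Z$, where $Z$ is standard Gaussian and the functions $m,\sigma$ solve explicit equations.

## 1. Introduction

Graph-based semi-supervised learning spreads known labels over a similarity graph built from all the data. In large dimension, the classical Laplacian scheme (Zhu et al., 2003) draws almost no benefit from the unlabelled points (Mai & Couillet, 2017). Mai & Couillet (2018) repaired this by centering the kernel matrix.

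Their algorithm accepts any kernel and any data. Their Theorem 1 treats one case: the kernel $x^\mathsf Tx'$, two classes $\mathcal N(\mu_k,I_p)$, and a sample size $n$ proportional to $p$. It gives two moments of the scores, and the error rate is left as a claim. Later analyses reach smooth radial kernels on Gaussian mixtures (Mai & Couillet, 2021) and the linear kernel on concentrated data (Feofanov et al., 2023), still with $n\asymp p$.

We remove the Gaussian or concentration hypothesis, the special form of the kernel, and the relation between $n$ and $p$. In this generality the quadratic forms of the features need not concentrate, so the answer changes shape. The usual scalar parameters become functions on the data space, and the scores of a class need not be Gaussian. What remains Gaussian is the score *given the point*. We obtain this from a central limit theorem over the samples, which needs no structure among the coordinates.

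Section 2 recalls the algorithm and earlier results. Section 3 introduces the model and the limiting equations, and Section 4 shows what the model covers. The theorem and its consequences are in Section 5. The main proofs form the supplementary material.

## 2. Background

### 2.1. Problem setup

Let $x_1,\dots,x_n$ be independent points of a measurable space, with laws $\pi_1,\dots,\pi_n$. The classes and the labelled set are fixed, or conditioned upon, so that $\pi_j$ is typically the law of the class of $x_j$.

The kernel is $\kappa(x,x')=\phi_0(x)^\mathsf T\phi_0(x')$, where $\phi_0$ is a measurable map into a real separable Hilbert space $\mathcal H$. All these objects may depend on $n$. Put
$$\phi=\phi_0-\frac1n\sum_j\mathbb E\phi_0(x_j),\qquad \phi_j=\phi(x_j).$$

### 2.2. Centered kernel regularization

Let $P=I_n-\frac1n1_n1_n^\mathsf T$ and $K=\frac1nP\{\kappa(x_i,x_j)\}_{i,j}P$. Given deterministic $s\in[0,1]^n$ and $t\in\mathbb R^n$, and with $D_s=\operatorname{diag}(s)$, the score vector $f=f(\alpha)$ solves
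$$f=t+\alpha^{-1}D_sKf. \tag{1}$$

At unlabelled points, take $(s_j,t_j)=(1,0)$. At labelled points, the *hard label* choice $(s_j,t_j)=(0,y_j)$ gives $f_u=(\alpha I-K_{uu})^{-1}K_{ul}y_l$, the vector studied by Mai & Couillet (2018). The choice $(s_j,t_j)=(\frac\alpha{\alpha+\lambda},\frac{\lambda y_j}{\alpha+\lambda})$ gives their variant with a finite label penalty $\lambda$.

Write $K_s=D_s^{1/2}KD_s^{1/2}$. This matrix is singular, and for hard labels its spectrum is that of $K_{uu}$ together with $0$. For real or complex $\alpha$ outside its spectrum,
$$f(\alpha)=t+D_s^{1/2}(\alpha-K_s)^{-1}D_s^{1/2}Kt. \tag{2}$$

### 2.3. Earlier large dimensional analyses

The closest result is that of Mai & Couillet (2021). They show asymptotic normality of the scores for kernels $h(\|x-x'\|^2/p)$ with $h$ smooth. Their classes are $\mathcal N(\mu_k,C_k)$, with $\operatorname{tr}(C_1-C_2)$ and $\operatorname{tr}(C_1-C_2)^2$ both $O(\sqrt p)$. Their $h$ need not define a positive semidefinite kernel, and that case is outside our setting. Feofanov et al. (2023) study a family of linear classifiers containing this one, on data with Gaussian concentration of Lipschitz functions.

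General features have been treated for resolvents (Louart, 2021; Fan et al., 2026; Ma & Misiakiewicz, 2026) and for kernel ridge regression (Misiakiewicz & Saeed, 2024). These works assume that quadratic forms of the features concentrate. Corrections that depend on the sample are known for elliptical data (El Karoui, 2009). In supervised learning, Yaakoubi et al. (2026) describe a test score as a possibly non-Gaussian projection plus Gaussian noise. Our limit has that form, with a noise level that varies from point to point.

## 3. Model and motivation

### 3.1. Assumption and limiting equations

**Assumption 1.** *There are $L\ge1$ and $q>2$ such that, for all $j$ and all unit vectors $u\in\mathcal H$,*
$$|t_j|\le L,\qquad \|\phi_j\|^2\le Ln\ \text{ a.s.},\qquad \mathbb E|u^\mathsf T\phi_j|^q\le L .$$

The algorithm is normally run with $\alpha>\|K_{uu}\|$. This bounds by $\alpha$ both the diagonal of $K_{uu}$ and the empirical second moments $\frac1n\sum_{j\text{ unlabelled}}(u^\mathsf T(\phi_j-\bar\phi))^2$, where $\bar\phi=\frac1n\sum_j\phi_j$. With $q=2$, Assumption 1 is therefore the population version of scaling the kernel so that $\alpha$ is of order one. We ask for slightly more than two moments.

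A *population point* is a pair $\omega=(J,x)$, independent of the data, with $J$ uniform on $\{1,\dots,n\}$ and $x\sim\pi_J$. We regard $s,t,\phi$ as functions of $\omega$ and set $\omega_j=(j,x_j)$. The average over $\omega$ is written $\langle\cdot\rangle$, so that $\langle\phi\rangle=0$. A prime refers to an independent copy $\omega'$. For a function $v$ of $\omega$, let
$$Tv=\phi^\mathsf T\langle\phi v\rangle,\qquad \Pi v=v-\langle v\rangle .$$

We complexify $\mathcal H$, keeping $u^\mathsf Tv$ bilinear, and write $\operatorname{Im}Q=(Q-Q^*)/2i$. For $z$ with $\operatorname{Im}z=\eta>0$, define
$$\mathcal D=\{Q:\ \|Q\|\le1/\eta,\ \operatorname{Im}Q\preceq0,\ \operatorname{Im}(zQ)\preceq0\}.$$
The limit is described by an operator $Q\in\mathcal D$ and two functions $m,\sigma^2$ of $\omega$:
$$Q=\big(z-\langle sg\,\phi\phi^\mathsf T\rangle\big)^{-1},\qquad g=\frac1{1-s\delta},\qquad \delta=\frac1n\phi^\mathsf TQ\phi, \tag{3}$$
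$$m=t+z^{-1}s\,\Pi(T+z\delta)\Pi m, \tag{4}$$
$$\sigma^2=\mathcal L\big(|\Pi m|^2+\sigma^2\big),\qquad \mathcal Lv=\frac{|sg|^2}{n}\big\langle|\phi^\mathsf TQ\phi'|^2\,v(\omega')\big\rangle'. \tag{5}$$
In (4), $s$ and $\delta$ act by multiplication. Once $Q$ is known, (4) and (5) are linear.

### 3.2. Motivation

This subsection is informal. A point added to the graph changes the other scores, which then act back on it. The feedback equals $\delta$ times its own centered score. Equation (4) is thus the population version of (1), with a self-loop of weight $z\delta(x)$ at each point.

The point also receives from every other point $x'$ a contribution of about $\frac1n\phi^\mathsf TQ\phi'$ times the centered score of $x'$, amplified by $sg$. Adding the squares of these contributions gives (5). The contributions are dependent, and the main task of the proof is to show that their sum is nevertheless Gaussian.

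## 4. Scope of the model

For Gaussian data with $n$ polynomial in $p$, we condition each standard Gaussian noise vector on having squared norm at most $2p$. This alters the sample with exponentially small probability, and it alters the moments used below by exponentially small amounts.

**Lipschitz features.** Suppose that:

- $1$-Lipschitz functions of each $x_j$ have bounded central moments of order $q$;
- $\phi_0$ is $O(1)$-Lipschitz and $\kappa(x,x)=O(n)$;
- the vectors $\mathbb E\phi_0(x_j)$ lie within distance $O(1)$ of each other.

Then the conditions on $\phi$ hold, because $u^\mathsf T\phi$ is Lipschitz with bounded mean.

An example is the heat kernel $\kappa=n\exp(-\|x-x'\|^2/p)$ with $n=O(p)$, for which $\|\phi_0(x)-\phi_0(x')\|^2\le\frac{2n}p\|x-x'\|^2$. For Gaussian classes with bounded covariances, a second order expansion of the exponential gives the third condition as soon as $\|\mu_1-\mu_2\|=O(1)$ and $\operatorname{tr}(C_1-C_2)=O(\sqrt p)$. Nothing is required of $\operatorname{tr}(C_1-C_2)^2$.

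**Polynomial features.** For Gaussian data and features of fixed degree, hypercontractivity bounds every moment of $u^\mathsf T\phi_j$ in terms of the second. This opens the regimes $n\asymp p^k$. Example 2 treats $k=2$.

**Data without concentration.** For the linear kernel, any data with squared norms $O(n)$ and marginals bounded in $L^q$ qualify. The coordinates may depend on each other arbitrarily, and $\|x\|^2/n$ may fluctuate at order one.

## 5. Theoretical results

### 5.1. Main result

Call a real measurable function $\psi(\omega,v)=\psi_0(\omega,v)+\psi_1(\omega)v^2$ *admissible* if $\psi_0$ is $1$-Lipschitz in $v\in\mathbb R$ and $|\psi_0(\omega,0)|,|\psi_1(\omega)|\le1$. Through $\omega$, such a function can select a class or any region of the data space.

**Theorem 1** (Law of the scores)**.** *Let Assumption 1 hold. There are $C,c>0$, depending only on $L$ and $q$, with the following property. Let $0<\eta\le\varepsilon\le1$, and let $z$ satisfy $|\operatorname{Re}z|\le L$ and $\operatorname{Im}z=\eta$.*

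*(i) Equations (3)–(5) have a unique solution with $Q\in\mathcal D$, $m\in L^2$ and $\sigma^2\in L^1$. It satisfies $\sigma^2\ge0$.*

*(ii) Let $\psi$ be admissible and $Z\sim\mathcal N(0,1)$. With probability at least $1-Cn^{-c}$, every real $\alpha$ with $|\alpha-\operatorname{Re}z|\le\eta$ and $\operatorname{dist}(\alpha,\operatorname{spec}K_s)\ge\varepsilon$ satisfies*
$$\left|\frac1n\sum_{j=1}^n\psi\big(\omega_j,f_j(\alpha)\big)-\Big\langle\mathbb E_Z\,\psi\big(\omega,\operatorname{Re}m+\sigma Z\big)\Big\rangle\right|\le\mathcal E:=C\Big(\frac{\eta}{\varepsilon^3}+\eta^{-C}n^{-c}\Big).$$

*(iii) If $q>4$, the probability in (ii) is at least $1-Cn^{-1-c}$.*

Taking $\eta$ to be a small negative power of $n$ makes $\mathcal E$ polynomially small. For $q>4$ the convergence is almost sure, by the Borel–Cantelli lemma.

**Remark 1** (The parameter $\alpha$)**.** The spectral condition can be checked on the data, and it holds whenever $\alpha\ge\|K_s\|+\varepsilon$. Since $\varepsilon$ may be a small negative power of $n$, the parameter may approach the leading eigenvalue. A union bound over $O(1/\eta)$ values of $z$ also allows $\alpha$ to be chosen from the data. The offset $\eta$ spares us any hypothesis on the limiting spectrum.

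**Remark 2** (Two moments are not enough)**.** Let the $x_j$ be uniform on $\{1,\dots,n\}$ and let $\kappa(x,x')=n1_{x=x'}$. Give half of the points balanced hard labels $\pm1$, and take $\alpha=-1$, $\varepsilon=1$. Assumption 1 holds with $q=2$, which is all that the proof of (i) uses. By uniqueness and symmetry, $m$ and $\sigma$ are constant on unlabelled points. The predicted law is thus a single Gaussian, possibly degenerate.

Now consider an unlabelled $x_j$ that coincides with exactly one other point, which has label $y$. Equation (1) gives $f_j=-y/2+\text{const}$, with the same constant for all such $j$. Each sign of $y$ occurs for a nonvanishing fraction of the points. The empirical law therefore has two atoms at distance one, and (ii) fails.

### 5.2. Asymptotic performance

Let $\Phi$ be the standard Gaussian distribution function.

**Corollary 1** (Classification rate)**.** *Fix a set of indices $\mathcal J$, a threshold $\vartheta$ and $\sigma_0\in(0,1]$. With the probability and for the values of $\alpha$ in Theorem 1,*
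$$\left|\frac{\#\{j\in\mathcal J:f_j<\vartheta\}}n-\Big\langle1_{J\in\mathcal J}\,\Phi\Big(\frac{\vartheta-\operatorname{Re}m}{\sigma}\Big)\Big\rangle\right|\le2\sqrt{\mathcal E/\sigma_0}+\langle1_{J\in\mathcal J}1_{\sigma<\sigma_0}\rangle .$$
*Where $\sigma=0$, the factor $\Phi(\cdot)$ may be given any value in $[0,1]$.*

*Proof.* We may assume $\mathcal E\le1$. Enclose $1_{v<\vartheta}$ between two ramps of width $h=\sqrt{\mathcal E\sigma_0}$. Theorem 1 applies to each ramp with error $\mathcal E/h$. Where $\sigma\ge\sigma_0$, the Gaussian expectation of each ramp is within $h/\sigma_0$ of that of the indicator. ∎

For nearly isotropic features, the equations can be solved in closed form. Let $n_u$ be the number of unlabelled points and put $\nu=\langle t\phi\rangle$.

**Corollary 2** (Isotropic features)**.** *Let Assumption 1 hold with hard labels and $\langle t\rangle\to0$. Suppose $\dim\mathcal H/n\to c_0\in(0,\infty)$ and $n_u/n\to c_u>0$. Suppose also that, for a constant $\rho$,*
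$$\sup_{\|A\|\le1}\langle|\phi^\mathsf TA\phi-\operatorname{tr}A|\rangle=o(n),\qquad\|\langle s\phi\rangle\|\to0,\qquad\|\langle s\phi\phi^\mathsf T\rangle\nu-c_u(1+\rho)\nu\|\to0. \tag{6}$$
*Fix $\varepsilon>0$ and a real $\alpha\notin[(\sqrt{c_u}-\sqrt{c_0})^2,(\sqrt{c_u}+\sqrt{c_0})^2]$. Let $r$ be the root of $c_ur+c_0/r=\alpha-c_0-c_u$ with $c_ur^2<c_0$. Assume $c_u\rho r\ne c_0$, and set*
$$\beta=\frac r{c_0-c_u\rho r},\qquad\sigma_*^2=\frac{r^2\big(\langle t^2\rangle+c_u(1+\rho)\beta^2\|\nu\|^2\big)}{c_0-c_ur^2}.$$
*Then, for admissible $\psi$,*
$$1_{\operatorname{dist}(\alpha,\operatorname{spec}K_s)\ge\varepsilon}\left|\frac1n\sum_j\psi(\omega_j,f_j)-\Big\langle\mathbb E_Z\psi\big(\omega,\,t+s(\beta\nu^\mathsf T\phi+\sigma_*Z)\big)\Big\rangle\right|\to0$$
*in probability, and almost surely if $q>4$.*

**Example 1** (The original model)**.** Take the linear kernel and classes $\mathcal N(\mu_k,I_p)$, in proportions $c_1,c_2$ among both labelled and unlabelled points. Let the label values satisfy $c_1y^{(1)}+c_2y^{(2)}=0$. Put $\mu=\mu_1-\mu_2$ and $c_l=1-c_u>0$.

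Assumption 1 holds for every $q$, and (6) holds with $\rho=c_1c_2\|\mu\|^2$. Up to $o(1)$, we have $\nu=c_lc_1y^{(1)}\mu$ and $\langle t^2\rangle=c_lc_1(y^{(1)})^2/c_2$. The unlabelled scores of class 1 thus have the limit law $\mathcal N(m_1,\sigma_1^2)$, where
$$m_1=c_l\rho\beta y^{(1)},\qquad\sigma_1^2=\frac{\beta^2\|\nu\|^2(c_0+c_u\rho r^2)+r^2\langle t^2\rangle}{c_0-c_ur^2}.$$
The scalar $\delta$ of Mai & Couillet (2018) equals $-r/(1+r)$, and with this substitution these are the formulas of their Theorem 1. For $\alpha$ away from the spectrum we recover that theorem, including almost sure convergence. The ramp argument also gives their Claim 1, with the limit written as $\Phi(-m_1/\sigma_1)$.

**Example 2** (Quadratic kernel, $n\asymp p^2$)**.** Take the classes $\mathcal N(0,I_p\pm\gamma uu^\mathsf T)$ with labels $\pm1$, where $\|u\|=1$ and $0<\gamma<1$. Let them be balanced among both labelled and unlabelled points. Let $\kappa=\frac12(x^\mathsf Tx')^2$ and $p(p+1)/(2n)\to c_0$. Then $\phi=(xx^\mathsf T-I_p)/\sqrt2$ lies in the space of symmetric matrices.

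In each class, $\mathbb E\phi\phi^\mathsf T$ differs from the identity by a bounded operator of rank $O(p)$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\phi^\mathsf TA\phi)=O(p^3)=o(n^2)$. Finally, $uu^\mathsf T$ is an eigenvector of $\langle\phi\phi^\mathsf T\rangle$, with eigenvalue $\frac12\langle((u^\mathsf Tx)^2-1)^2\rangle=1+\frac32\gamma^2$.

Hence (6) holds with $\rho=\frac32\gamma^2$ and $\nu=c_l\gamma uu^\mathsf T/\sqrt2$. An unlabelled point $x$ has the limiting score
$$\tfrac12\beta c_l\gamma\big((u^\mathsf Tx)^2-1\big)+\sigma_*Z .$$

**Conclusion 1** (Class moments do not determine performance)**.** *In Example 2, the score law within a class is an affine image of a chi-square law convolved with a Gaussian. In general, the error rate must be computed from the functions $m$ and $\sigma$, as in Corollary 1.*

## 6. Conclusion

Three deterministic equations describe centered kernel regularization for every positive semidefinite kernel and every data distribution satisfying Assumption 1. The moment exponent cannot be lowered to two. We have not optimized the rate. The iterated algorithm of Mai & Couillet (2018) and indefinite kernels are not treated here.

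---

# Supplementary material: proofs of Theorem 1 and Corollary 2

The proof builds on three known methods. The contraction in Section A follows ideas of Helton et al. (2007) and Louart & Couillet (2022). Section B uses the leave-one-out method of Silverstein & Bai (1995). Section C uses Stein's method, in the generator form of Barbour (1990), with resampling in the spirit of Chatterjee (2008).

**Conventions.** The constants $C,c>0$ depend only on $L,q$ and may change from line to line. Both $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le C\eta^{-C}Y$. "With high probability" (w.h.p.) refers to the probabilities in Theorem 1(ii) and (iii). Assumption 1 persists when $q$ decreases, so we take $2<q\le3$, except at the end of Lemma 5.

We write $\|\cdot\|_k$ for the $L^k$ norm over the data and $\mathbb E_j$ for integration over $x_j$ alone. For $v\in\mathbb C^n$, put $|v|_n=\|v\|/\sqrt n$. Three facts are used repeatedly.

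**(F1)** If $u$ does not depend on $x_j$ and $k\ge q$, then $\mathbb E_j|u^\mathsf T\phi_j|^k\lesssim n^{(k-q)/2}\|u\|^k$. This follows from Assumption 1, and it also holds under $\langle\cdot\rangle$. For $k=4$ the factor is $n^{1-c}$.

**(F2)** If $\|X\|_q\lesssim1$, $|Y|\lesssim1$ and $\mathbb E|Y|\lesssim n^{-c}$, then $\|XY\|_2\lesssim n^{-c}$, by Hölder's inequality.

**(F3)** Suppose $S_j$ does not depend on $x_j$. For Hilbert-valued $S$, the Efron–Stein inequality (Boucheron et al., 2013) gives $\mathbb E\|S-\mathbb ES\|^2\le\sum_j\mathbb E\|S-S_j\|^2$. For scalar $S$ and $k\ge2$, the square function inequality of Burkholder (1973) gives $\|S-\mathbb ES\|_k\le C_k\sqrt n\max_j\|S-S_j\|_k$.

## A. The deterministic equations

For $Q\in\mathcal D$, define $\delta_Q$ and $g_Q$ as in (3). Put $M_Q=\langle sg_Q\phi\phi^\mathsf T\rangle$ and $\mathcal F(Q)=(z-M_Q)^{-1}$.

**Lemma 1.** *The map $\mathcal F$ has a unique fixed point $Q\in\mathcal D$. Moreover, $\|Q'-Q\|\lesssim\|\mathcal F(Q')-Q'\|$ for every $Q'\in\mathcal D$.*

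*Proof.* For $Q\in\mathcal D$ we have $\operatorname{Im}(z-sz\delta_Q)\ge\eta$. Hence $|g_Q|\le|z|/\eta$, $\operatorname{Im}(g_Q/z)\le0$ and $\|M_Q\|\lesssim1$. Also,
$$-\operatorname{Im}M_Q=\big\langle|sg_Q|^2\,|\operatorname{Im}\delta_Q|\,\phi\phi^\mathsf T\big\rangle\succeq0. \tag{7}$$
So $F=\mathcal F(Q)$ exists and $\|F\|\le1/\eta$. It satisfies
$$-\operatorname{Im}F=F(\eta-\operatorname{Im}M_Q)F^*=F^*(\eta-\operatorname{Im}M_Q)F. \tag{8}$$
Since $zF=(1-M_Q/z)^{-1}$ and $\operatorname{Im}(M_Q/z)\preceq0$, we also have $\operatorname{Im}(zF)\preceq0$. Thus $F\in\mathcal D$.

As $\|F^{-1}\|\lesssim1$, (8) shows that $-\operatorname{Im}F$ and its inverse have norm $\lesssim1$. It also gives $\gamma\in(0,\frac12]$, independent of $Q$ and with $1/\gamma\lesssim1$, such that
$$F(-\operatorname{Im}M_Q)F^*\preceq(1-\gamma)(-\operatorname{Im}F),\qquad F^*(-\operatorname{Im}M_Q)F\preceq(1-\gamma)(-\operatorname{Im}F). \tag{9}$$

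For $Q_1,Q_2\in\mathcal D$, with the obvious indices,
$$F_1-F_2=F_1\big\langle s^2g_1g_2(\delta_1-\delta_2)\phi\phi^\mathsf T\big\rangle F_2 .$$
In particular $\|F_1-F_2\|\lesssim\|Q_1-Q_2\|$.

On $\mathcal F(\mathcal D)$, put $H_i=-\operatorname{Im}Q_i$ and $d(Q_1,Q_2)=\|H_1^{-1/2}(Q_1-Q_2)H_2^{-1/2}\|$. This is comparable to $\|Q_1-Q_2\|$, and
$$|\delta_1-\delta_2|\le d(Q_1,Q_2)\,|\operatorname{Im}\delta_1|^{1/2}|\operatorname{Im}\delta_2|^{1/2}.$$
By Cauchy–Schwarz and (7),
$$|u^*(F_1-F_2)v|^2\le d(Q_1,Q_2)^2\;\big(u^*F_1(-\operatorname{Im}M_1)F_1^*u\big)\big(v^*F_2^*(-\operatorname{Im}M_2)F_2v\big).$$
With (9), this gives $d(F_1,F_2)\le(1-\gamma)d(Q_1,Q_2)$.

Therefore $\|\mathcal F^k(Q_1)-\mathcal F^k(Q_2)\|\lesssim(1-\gamma)^k\|Q_1-Q_2\|$ on the closed set $\mathcal D$, uniformly in $k$. Existence and uniqueness follow. Summing $\|\mathcal F^{k+1}(Q')-\mathcal F^k(Q')\|$ over $k$ gives the last claim. ∎

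From now on, $Q,\delta,g,M$ refer to the fixed point. Note that $Q^\mathsf T=Q$. Let $\mathcal K=\Pi(T+z\delta)\Pi$.

**Lemma 2.** *The operators $I-z^{-1}s\mathcal K$ on $L^2$ and $I-\mathcal L$ on $L^1$, as well as their inverses, have norm $\lesssim1$. Moreover, $(I-\mathcal L)^{-1}$ preserves positivity.*

*Proof.* We have $\|\mathcal K\|\lesssim1$ and $\operatorname{Im}\mathcal K=\Pi\operatorname{Im}(z\delta)\Pi\preceq0$. Hence $z-s^{1/2}\mathcal Ks^{1/2}$ has an inverse of norm at most $1/\eta$, and
$$(I-z^{-1}s\mathcal K)^{-1}=I+s^{1/2}(z-s^{1/2}\mathcal Ks^{1/2})^{-1}s^{1/2}\mathcal K .$$

The operator $\mathcal L$ has a nonnegative kernel. Its adjoint is $\mathcal L^*v=\frac1n\phi^\mathsf TQ^*\langle v|sg|^2\phi\phi^\mathsf T\rangle Q\phi$. By (7) and (9),
$$\mathcal L^*|\operatorname{Im}\delta|\le(1-\gamma)|\operatorname{Im}\delta|.$$
Also $\mathcal L^*1\lesssim\|\phi\|^2/n\lesssim|\operatorname{Im}\delta|\lesssim1$. So $\|\mathcal L^k\|_{L^1\to L^1}\lesssim(1-\gamma)^k$, and the Neumann series converges. ∎

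This proves Theorem 1(i).

## B. Limiting means

### B.1. The resolvent

Let $B=\frac1n\sum_js_j\phi_j\phi_j^\mathsf T$ and $R=(z-B)^{-1}$. Define $B_j,R_j$ by omitting sample $j$. Then $R,R_j\in\mathcal D$. Put
$$\hat\delta_j=\tfrac1n\phi_j^\mathsf TR_j\phi_j,\qquad\hat g_j=(1-s_j\hat\delta_j)^{-1},\qquad\delta_j=\delta(\omega_j),\qquad g_j=g(\omega_j).$$
All four are $O(1)$. The rank-one update formula reads
$$R\phi_j=\hat g_jR_j\phi_j,\qquad R-R_j=\tfrac1ns_j\hat g_jR_j\phi_j\phi_j^\mathsf TR_j. \tag{10}$$

**Lemma 3.** *For deterministic unit vectors $u,v$, the variables $u^\mathsf T(R-Q)v$, $\hat\delta_j-\delta_j$ and $\hat g_j-g_j$ have $L^2$ norm $\lesssim n^{-c}$.*

*Proof.* Let $\bar R=\mathbb ER$, which lies in $\mathcal D$ by convexity. By (10) and (F1), $\mathbb E|u^\mathsf T(R-R_j)v|^2\lesssim n^{-1-c}$. By (F3), both $u^\mathsf T(R-\bar R)v$ and $u^\mathsf T(R_j-\bar R)v$ are then $O(n^{-c})$ in $L^2$.

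Condition on $x_j$ and take $u=v=\phi_j/\sqrt n$. This shows that $\hat\delta_j-\delta_{\bar R}(\omega_j)$ is $O(n^{-c})$ in $L^2$, and hence so is $\hat g_j-g_{\bar R}(\omega_j)$. Only the randomness of the other samples is used here, which is why quadratic forms need not concentrate.

From $R(z-B)=I$ and (10),
$$u^\mathsf Tv=z\,u^\mathsf T\bar Rv-\frac1n\sum_js_j\mathbb E\big[\hat g_j\,u^\mathsf TR_j\phi_j\,\phi_j^\mathsf Tv\big].$$
Replace $\hat g_j$ by $g_{\bar R}(\omega_j)$, using (F2). Then use the independence of $R_j$ and $x_j$, together with $\|\mathbb ER_j-\bar R\|\lesssim n^{-c}$. The result is $\|I-\bar R(z-M_{\bar R})\|\lesssim n^{-c}$. Hence $\|\mathcal F(\bar R)-\bar R\|\lesssim n^{-c}$, and Lemma 1 gives $\|\bar R-Q\|\lesssim n^{-c}$. The three claims follow. ∎

### B.2. An uncentered system

We replace the empirical centering by a deterministic change of the source $t$. Set
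$$a=\langle m\rangle,\qquad\bar e=m-a,\qquad\theta=\langle\delta\bar e\rangle,\qquad\tau=t-a-\theta s,\qquad\bar w=z^{-1}\langle\phi\bar e\rangle .$$
By Lemma 2, $|a|$, $|\tau|$ and $\|\bar w\|$ are $O(1)$. Since $\langle\phi\rangle=0$, equation (4) reads $\bar e=\tau+s\phi^\mathsf T\bar w+s\delta\bar e$. Consequently,
$$\bar e=g(\tau+s\phi^\mathsf T\bar w),\qquad\bar w=Q\langle g\tau\phi\rangle. \tag{11}$$

The sample counterparts are
$$b=\frac1n\sum_j\tau_j\phi_j,\qquad w=Rb,\qquad e_j=\tau_j+s_j\phi_j^\mathsf Tw .$$
They satisfy $zw=\frac1n\sum_j\phi_je_j$. Let $b_j=b-\tau_j\phi_j/n$, $w_j=R_jb_j$ and $h_j=\phi_j^\mathsf Tw_j$. From $(z-B_j)w=b_j+\phi_je_j/n$ we get
$$w-w_j=\tfrac1nR_j\phi_je_j,\qquad\phi_j^\mathsf Tw=h_j+\hat\delta_je_j,\qquad e_j=\hat g_j(\tau_j+s_jh_j). \tag{12}$$

We have $\mathbb E\|b\|^2\lesssim1$, and each sample changes $\|b\|$ by $O(n^{-1/2})$. By (F3), every fixed moment of $\|b\|$ is $\lesssim1$. The same holds for $b_j$, $w$, $w_j$ and $\bar\phi$. Thus $\|e_j\|_q\lesssim1$ and $\|w-w_j\|_q\lesssim n^{-1/2}$.

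Define the response at a population point by
$$\tilde e(\omega)=g(\tau+s\phi^\mathsf Tw)=\bar e+sg\,\phi^\mathsf T(w-\bar w),$$
and define $\tilde e^{(j)}$ in the same way with $w_j$ in place of $w$. Let $\omega_j'=(j,x_j')$, where $x_j'$ is an independent copy of $x_j$. By (12), Lemma 3 and (F2),
$$\|e_j-\tilde e^{(j)}(\omega_j)\|_2\lesssim n^{-c},\qquad\|\tilde e^{(j)}(\omega_j')-\tilde e(\omega_j')\|_2\lesssim n^{-1/2},\qquad\|\tilde e(\omega_j')\|_q\lesssim1. \tag{13}$$

**Lemma 4.** *Let $\zeta_j=\phi_je_j-\mathbb E_j[\phi_je_j]$. Then*
$$w-\bar w=\frac1n\sum_jQ\zeta_j+\varrho,\qquad\|\varrho\|_2\lesssim n^{-c}.$$
*In particular, $\|\mathbb Ew-\bar w\|\lesssim n^{-c}$.*

*Proof.* For any scalar $X$, duality gives $\|\mathbb E_j[\phi_jX]\|^2\lesssim\mathbb E_j|X|^2$. By (13), we may therefore replace $e_j$ by $\tilde e^{(j)}(\omega_j)$ inside $\mathbb E_j[\phi_je_j]$. After integrating, replace $w_j$ by $w$. Up to $O(n^{-c})$ in $L^2$, we obtain
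$$\mathbb E_j[\phi_je_j]=\mathbb E[g_j\tau_j\phi_j]+\mathbb E[s_jg_j\phi_j\phi_j^\mathsf T]\,w .$$
Averaging over $j$ gives $(z-M)w=\langle g\tau\phi\rangle+\frac1n\sum_j\zeta_j$, with the same error. Multiply by $Q$ and use (11). ∎

Call a real function $\Psi(\omega,v)$ of $v\in\mathbb C\simeq\mathbb R^2$ *regular* if it is $C^2$ in $v$ and if $\Psi(\omega,0)$, $\nabla\Psi(\omega,0)$ and $\nabla^2\Psi$ are uniformly $O(1)$.

**Lemma 5.** *For each regular $\Psi$, w.h.p.,*
$$\frac1n\sum_j\Psi(\omega_j,e_j)=\mathbb E\langle\Psi(\omega,\tilde e)\rangle+O(n^{-c}).$$
*Also, w.h.p.,*
$$\frac1n\sum_je_j=O(n^{-c}),\qquad\bar\phi^\mathsf Tw=\theta+O(n^{-c}),\qquad\|\bar\phi\|+\|b^\circ\|\le C,$$
*where $b^\circ=\frac1n\sum_j(Pt)_j\phi_j$.*

*Proof. Expectations.* The pairs $(\omega_j,\tilde e^{(j)}(\omega_j))$ and $(\omega_j',\tilde e^{(j)}(\omega_j'))$ have the same law. So (13) proves the first display in expectation.

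With Lemmas 3 and 4, it follows that $\frac1n\sum_je_j$ and $\frac1n\sum_j\hat\delta_je_j$ have means $\langle\bar e\rangle=0$ and $\langle\delta\bar e\rangle=\theta$, up to $O(n^{-c})$. Next, $\frac1n\sum_j\mathbb Eh_j=\langle\phi\rangle^\mathsf T\bar w+O(n^{-c})=O(n^{-c})$. By (12), $\mathbb E\bar\phi^\mathsf Tw=\theta+O(n^{-c})$. Finally, $\mathbb E\|\bar\phi\|^2+\mathbb E\|b^\circ\|^2\le C$.

*Fluctuations.* Let $S=\frac1n\sum_i\Psi(\omega_i,e_i)$ and $S_j=\frac1n\sum_{i\ne j}\Psi(\omega_i,\tau_i+s_i\phi_i^\mathsf Tw_j)$. Note that
$$\|B_j^{1/2}R_j\|\le\sup_{\lambda\ge0}\frac{\sqrt\lambda}{|z-\lambda|}\lesssim1.$$
By Taylor's formula and (12), $S-S_j$ has three parts.

- The term $i=j$ is $O((1+|e_j|^2)/n)$.
- The first order part is $\frac1n\operatorname{Re}(e_j\,u^\mathsf T\phi_j)$, where $u=\frac1nR_j\sum_{i\neq j}s_i\Psi_i'\phi_i$ and the complex numbers $\Psi_i'$ encode the gradients at $\tau_i+s_i\phi_i^\mathsf Tw_j$. The vector $u$ is independent of $x_j$, and $\|u\|^2\lesssim\frac1n\sum_{i\ne j}|\Psi_i'|^2\lesssim1+\|b_j\|^2$.
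- The remainder is $\lesssim\|B_j^{1/2}(w-w_j)\|^2\lesssim|e_j|^2/n$.

Hence
$$n|S-S_j|\lesssim1+|h_j|^2+|u^\mathsf T\phi_j|^2. \tag{14}$$
By (12), the same bound holds for $S=\bar\phi^\mathsf Tw$, with $S_j=(\bar\phi-\phi_j/n)^\mathsf Tw_j$ and $u=R_j(\bar\phi-\phi_j/n)$. It also holds for $\|\bar\phi\|^2$ and $\|b^\circ\|^2$, with $u$ the sum that omits sample $j$. In these last two cases there is no term $h_j$ and no factor involving $\eta$.

By (14), (F1) and (F3), $\operatorname{Var}S\lesssim n^{-c}$. If Assumption 1 holds with $q>4$, then (14) and (F3) give $\|S-\mathbb ES\|_{q/2}\lesssim n^{-1/2}$. Markov's inequality yields the two stated probabilities. ∎

### B.3. Restoring the centering

**Lemma 6.** *Let $f^\circ=e+a1_n$. Then $|f(z)-f^\circ|_n\lesssim n^{-c}$ w.h.p.*

*Proof.* Let $K_0=\{\phi_i^\mathsf T\phi_j/n\}$, so that $K=PK_0P$ and $(K_0e)_i=z\phi_i^\mathsf Tw$. Put $\ell_1=\frac1n\sum_je_j$ and $\ell_2=\bar\phi^\mathsf Tw$. Then
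$$e=\tau+z^{-1}D_sK_0e,\qquad K_0e=Kf^\circ+z\ell_21_n+\ell_1PK_01_n .$$
Comparing with (1) at the parameter $z$, we find
$$f^\circ-f(z)=D_s^{1/2}(z-K_s)^{-1}D_s^{1/2}\big[z(\ell_2-\theta)1_n+\ell_1PK_01_n\big].$$
The matrix $G=D_s^{1/2}PK_0^{1/2}$ satisfies $GG^\mathsf T=K_s$, so $\|(z-K_s)^{-1}G\|\lesssim1$. Also $|K_0^{1/2}1_n|_n=\|\bar\phi\|$. Thus $|f^\circ-f(z)|_n\lesssim|\ell_2-\theta|+|\ell_1|\|\bar\phi\|$, and Lemma 5 concludes. ∎

## C. Limiting variances and normality

The function $\tilde e$ does not concentrate. The next lemma shows that it does so once it is used as a weight in a covariance operator, in the normalized Hilbert–Schmidt norm. This will make the variance in Stein's identity deterministic.

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $\Lambda\ge1$ and $v\in\mathbb C$, put $\chi(v)=v\chi_0(|v|/\Lambda)$.

**Lemma 7.** *Let $D_1=\langle\chi(\tilde e)^2\phi\phi^\mathsf T\rangle$ and $D_2=\langle|\chi(\tilde e)|^2\phi\phi^\mathsf T\rangle$. For $D=D_1$ or $D_2$,*
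$$\mathbb E\|D-\mathbb ED\|_{\rm HS}^2\lesssim\Lambda^2n^{1-c}.$$

*Proof.* For any function $v$ of $\omega$,
$$\|\langle v\phi\phi^\mathsf T\rangle\|_{\rm HS}^2=\big\langle\big\langle(\phi^\mathsf T\phi')^2\,v(\omega)\overline{v(\omega')}\big\rangle'\big\rangle\lesssim n\langle|v|^2\rangle. \tag{15}$$
Here we used $2|vv'|\le|v|^2+|v'|^2$ and $\langle(\phi^\mathsf T\phi')^2\rangle'\lesssim n$.

Define $D^{(j)}$ using $\tilde e^{(j)}$. By (F3), it suffices to prove $\mathbb E\|D-D^{(j)}\|_{\rm HS}^2\lesssim\Lambda^2n^{-c}$. Put
$$\Delta=\tilde e-\tilde e^{(j)}=\tfrac1nsg\,e_j\,\phi^\mathsf TR_j\phi_j .$$
The functions $\chi^2$ and $|\chi|^2$ have gradient $O(\Lambda)$ and Hessian $O(1)$. Their increment from $\tilde e^{(j)}$ to $\tilde e$ is therefore $a_1\Delta+a_2\overline\Delta$ plus a remainder. The functions $a_1,a_2$ are $O(\Lambda)$ and do not depend on $x_j$.

The remainder is $\lesssim\min(|\Delta|^2,\Lambda|\Delta|)\le\Lambda|\Delta|^{q/2}$. By (15), its contribution is $\lesssim n\Lambda^2\,\mathbb E\langle|\Delta|^q\rangle\lesssim\Lambda^2n^{1-q/2}$.

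Each linear term contributes $\mathbb E|e_j|^2V$, where
$$V=n^{-2}\big\|\langle a_0\,(\phi^\mathsf TR_j\phi_j)\,\phi\phi^\mathsf T\rangle\big\|_{\rm HS}^2$$
for some function $a_0=O(\Lambda)$ that does not depend on $x_j$. The inequality in (15) gives $V\lesssim\Lambda^2$.

Now let $A=R_j\mathbb E[\phi_j\phi_j^\mathsf T]R_j^*$, which has norm $\lesssim1$. The equality in (15), followed by Hölder's inequality and (F1) with $k=3$, gives
$$\mathbb E_jV\lesssim\frac{\Lambda^2}{n^2}\big\langle\big\langle(\phi^\mathsf T\phi')^2|\phi^\mathsf TA\phi'|\big\rangle'\big\rangle\lesssim\frac{\Lambda^2}{n^2}\,n^{3/2}\,n^{(3-q)/2}=\Lambda^2n^{1-q/2}.$$
By (F2), $\mathbb E|e_j|^2V\lesssim\Lambda^2n^{-c}$. ∎

Let $\xi(\omega)=O(1)$ be a deterministic complex function. For a vector $u$, write $[u]=\operatorname{Re}(\xi\,\phi^\mathsf Tu)$, which is a function of $\omega$. Set
$$Y=[w-\bar w],\qquad v_\xi=\frac1n\mathbb E\big\langle[Q\phi'\tilde e(\omega')]^2\big\rangle'.$$
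The expectation $\mathbb E$ never integrates over $\omega$.

**Lemma 8** (Stein's identity)**.** *Let $F=F_\omega$ be a measurable family of real $C^2$ functions with $|F(0)|,|F'|,|F''|\le1$. Then*
$$\big\langle\big|\mathbb E\{YF(Y)-v_\xi F'(Y)\}\big|\big\rangle\lesssim n^{-c}.$$

*Proof.* Write $X\simeq X'$ when $\mathbb E\langle|X-X'|\rangle\lesssim n^{-c}$. We always bound errors by averaging over $\omega$ first. For this we use Hölder's inequality and the bound $\langle|[u]|^q\rangle\lesssim\|u\|^q$, valid for $u$ independent of $\omega$.

*Step 1: expansion.* Put $p_j=Q\zeta_j/\sqrt n$ and $u_j=R_j\phi_je_j/\sqrt n$. Both have $L^q$ norm $\lesssim1$. Let $Y_j=[w_j-\bar w]$, so that $Y-Y_j=[u_j]/\sqrt n$.

The variable $Y_j$ does not depend on $x_j$, and $\mathbb E_jp_j=0$. With Lemma 4 and $|F(Y)|\le1+|Y|$, this gives
$$\mathbb E\{YF(Y)\}\simeq\frac1{\sqrt n}\sum_j\mathbb E\big\{[p_j]\,(F(Y)-F(Y_j))\big\}\simeq\frac1n\sum_j\mathbb E\big\{[p_j][u_j]F'(Y_j)\big\}.$$
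In the last step the Taylor remainder is at most $2|Y-Y_j|^{q-1}$, so the total error is $O(n^{1-q/2})$.

*Step 2: resampling.* Replace $x_j$ by $x_j'$ in $p_j$ and $u_j$. This leaves the last expectation unchanged. Writing $\phi_j'=\phi(x_j')$, the new vectors equal
$$Q\phi_j'\,\tilde e(\omega_j')/\sqrt n\qquad\text{and}\qquad R\phi_j'\,\tilde e(\omega_j')/\sqrt n$$
up to $O(n^{-c})$ in $L^2$. Three replacements are involved.

- The term $\mathbb E_j[\phi_je_j]/\sqrt n$ is dropped. It is $O(n^{-1/2})$ in $L^2$.
- The resampled $e_j$ is replaced by $\tilde e(\omega_j')$, using (13).
- $R_j$ is replaced by $R$. By (10), $\|(R-R_j)\phi_j'\|/\sqrt n\lesssim|\phi_j^\mathsf TR_j\phi_j'|/n$. This is $O(1)$ almost surely and $O(n^{-1/2})$ in $L^2$, so (F2) applies.

Next, $|F'(Y)-F'(Y_j)|\le2|[u_j]/\sqrt n|^{q-2}$. By Hölder's inequality, replacing $F'(Y_j)$ by $F'(Y)$ costs $O(n^{1-q/2})$. Integrating over $x_j'$ and summing over $j$, we obtain
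$$\mathbb E\{YF(Y)\}\simeq\mathbb E\{\Gamma F'(Y)\},\qquad\Gamma=\frac1n\big\langle[Q\phi'\tilde e(\omega')]\,[R\phi'\tilde e(\omega')]\big\rangle'.$$

*Step 3: $\Gamma\simeq v_\xi$.* Replacing $\tilde e$ by $\chi(\tilde e)$ in $\Gamma$ or in $v_\xi$ costs $\lesssim\mathbb E\langle|\tilde e|^21_{|\tilde e|>\Lambda}\rangle\lesssim\Lambda^{2-q}$. After this replacement, $\Gamma$ becomes
$$\frac1{2n}\operatorname{Re}\Big(\xi^2(Q\phi)^\mathsf TD_1R\phi+|\xi|^2(Q\phi)^*D_2R\phi\Big).$$
We have $\|R\phi\|\lesssim\sqrt n$, and $\langle\|A\phi\|^2\rangle\lesssim\|A\|_{\rm HS}^2$ for $A$ independent of $\omega$. By Lemma 7, replacing each $D_i$ by $\mathbb ED_i$ therefore costs $O(\Lambda n^{-c})$.

For fixed $\omega$, the operator $R$ now stands between deterministic vectors of norms $O(\Lambda^2\sqrt n)$ and $O(\sqrt n)$. By Lemma 3, replacing $R$ by $Q$ costs $O(\Lambda^2n^{-c})$. What remains is the truncated version of $v_\xi$.

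The total error is $O(\Lambda^{2-q}+\Lambda^2n^{-c})$. Take $\Lambda$ to be a small power of $n$. ∎

The choices $\xi=sg$ and $\xi=-isg$ make $Y$ the real and the imaginary part of $\tilde e-\bar e$. Call the corresponding variances $v_R$ and $v_I$.

**Lemma 9.** *We have $\langle|v_R+v_I-\sigma^2|\rangle\lesssim n^{-c}$. Moreover, for each admissible $\psi$, w.h.p.,*
$$\frac1n\sum_j\psi(\omega_j,\operatorname{Re}f_j^\circ)=\big\langle\mathbb E_Z\psi(\omega,\operatorname{Re}m+\sqrt{v_R}\,Z)\big\rangle+O(n^{-c}), \tag{16}$$
$$|\operatorname{Im}f^\circ|_n^2=\langle(\operatorname{Im}m)^2+v_I\rangle+O(n^{-c}). \tag{17}$$

*Proof.* Lemma 4 gives $\langle(\mathbb EY)^2\rangle\lesssim n^{-c}$. Lemma 8 with $F(y)=y$ gives $\langle|\mathbb EY^2-v_\xi|\rangle\lesssim n^{-c}$. Hence
$$\mathbb E|\tilde e|^2=|\bar e|^2+v_R+v_I+O(n^{-c})\quad\text{in }L^1.$$
By definition, $v_R+v_I=\mathcal L(\mathbb E|\tilde e|^2)$. So $v_R+v_I$ solves (5) up to $O(n^{-c})$, and Lemma 2 gives the first claim.

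Since $\tilde e+a=m+(\tilde e-\bar e)$, the same two moment estimates and Lemma 5 give (17). They also give (16) for the part $\psi_1(\omega)v^2$.

For the part $\psi_0$, suppose first that its first three derivatives in $v$ are bounded by $1$. Define
$$F_\omega(y)=-\int_0^1\mathbb E_Z\,\partial_v\psi_0\Big(\omega,\ \operatorname{Re}m+uy+\sqrt{v_R(1-u^2)}\,Z\Big)\,du .$$
Then $|F|,|F'|,|F''|\le1$. Gaussian integration by parts shows that, for every $v_R\ge0$,
$$v_RF'(y)-yF(y)=\psi_0(\omega,\operatorname{Re}m+y)-\mathbb E_Z\psi_0(\omega,\operatorname{Re}m+\sqrt{v_R}Z).$$
Lemmas 8 and 5 now give (16).

For a general $1$-Lipschitz $\psi_0$, convolve in $v$ with $\mathcal N(0,h^2)$, where $h\le1$. This changes $\psi_0$ by at most $h$ and bounds its first three derivatives by $Ch^{-2}$. The error in (16) becomes $O(h+h^{-2}n^{-c})$. Take $h$ to be a small negative power of $n$. ∎

## D. End of the proof of Theorem 1

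Work on the intersection of the events of Lemmas 5, 6 and 9, none of which involves $\alpha$. Let $\alpha$ be as in the theorem. Then
$$|z-\alpha|\le2\eta,\qquad\operatorname{dist}(z,\operatorname{spec}K_s)\ge\max(\eta,\varepsilon-\eta)\ge\varepsilon/2 .$$

With $G$ as in Lemma 6, we have $D_s^{1/2}Kt=GK_0^{1/2}Pt$ and $|K_0^{1/2}Pt|_n=\|b^\circ\|\le C$. Furthermore,
$$\|(\alpha-K_s)^{-1}G\|\le\sup_{\lambda\ge0,\ |\lambda-\alpha|\ge\varepsilon}\frac{\sqrt\lambda}{|\alpha-\lambda|}\le\frac C\varepsilon .$$
So (2) and the resolvent identity give $|f(\alpha)|_n\le C/\varepsilon$ and $|f(\alpha)-f(z)|_n\le C\eta/\varepsilon^2$. By Lemma 6,
$$d:=|f(\alpha)-f^\circ|_n\le C\eta/\varepsilon^2+O(n^{-c}).$$

The vector $f(\alpha)$ is real, so (17) gives $\langle v_I\rangle\le d^2+O(n^{-c})$. By Lemma 9,
$$\langle|\sigma^2-v_R|\rangle\le d^2+O(n^{-c}),\qquad\langle|\sigma-\sqrt{v_R}|\rangle\le d+O(n^{-c}).$$
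In (16), replace $\operatorname{Re}f^\circ$ by $f(\alpha)$ and $\sqrt{v_R}$ by $\sigma$. The additional error is at most $Cd\,(1+|f(\alpha)|_n+d)+O(n^{-c})$. Since $\eta\le\varepsilon\le1$, this is at most $C\eta/\varepsilon^3+O(n^{-c})$. Parts (ii) and (iii) follow. ∎

## E. Proof of Corollary 2

Fix $z=\alpha+i\eta$ and let $n\to\infty$.

*Equation (3).* Put $\delta_n=\frac1n\operatorname{tr}Q$. By (6), $\langle|\delta-\delta_n|\rangle\to0$. Taking the trace of $Q(z-M)=I$ gives
$$z\delta_n-\langle sg\delta\rangle=\dim\mathcal H/n.$$
For a limit point $\delta_0$ of $\delta_n$, the number $r=\delta_0/(1-\delta_0)$ therefore satisfies $c_ur+c_0/r=z-c_0-c_u$ and $\operatorname{Im}r\le0$. Taking imaginary parts forces $\operatorname{Im}r<0$ and $c_u|r|^2<c_0$. The two roots have product $c_0/c_u$, so $r$ is unique and $\delta_n\to\delta_0$.

The trace of (8), with (7) and (6), gives
$$|\operatorname{Im}\delta_0|=\big(\eta+c_u|\operatorname{Im}r|\big)\,\tfrac1n\operatorname{tr}Q^*Q+o(1).$$
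Since $c_0/\delta_0=z-c_u(1+r)$, the bracket equals $c_0|\operatorname{Im}\delta_0|/|\delta_0|^2$. Hence $\frac1n\operatorname{tr}Q^*Q\to|\delta_0|^2/c_0$.

*Equation (4).* Define $\beta$ from this complex $r$, and let $m_0=t+\beta s\nu^\mathsf T\phi$. Then $\langle m_0\rangle\to0$. By (6) and Hölder's inequality, in $L^2$,
$$Tm_0=\big(1+\beta c_u(1+\rho)\big)\nu^\mathsf T\phi+o(1),\qquad\delta m_0=\delta_0m_0+o(1).$$
We have $st=0$. Also $z(1-\delta_0)=c_u+c_0/r$, so that $z\beta(1-\delta_0)=1+\beta c_u(1+\rho)$. Thus $m_0$ solves (4) up to $o(1)$, and Lemma 2 gives $m-m_0\to0$ in $L^2$.

*Equation (5).* For bounded $v$ we have $\mathcal Lv=\frac1n|sg|^2\phi^\mathsf TQ\langle v\phi\phi^\mathsf T\rangle Q^*\phi$. Two applications of (6) give, in $L^1$,
$$\mathcal Lv=\frac{s}{|1-\delta_0|^2}\,\frac{\langle v\,\phi^\mathsf TQ^*Q\phi\rangle}n+o(1)=s\,\frac{|r|^2}{c_0}\langle v\rangle+o(1).$$
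As $\mathcal L$ is bounded on $L^1$, truncation extends this to families bounded in $L^{q/2}$, such as $|m_0|^2$. Moreover,
$$\langle|m_0|^2\rangle=\langle t^2\rangle+c_u(1+\rho)|\beta|^2\|\nu\|^2+o(1).$$
Let $\sigma_z^2$ be given by the formula for $\sigma_*^2$, with $|r|^2,|\beta|^2$ in place of $r^2,\beta^2$. Then $s\sigma_z^2$ solves (5) up to $o(1)$, and Lemma 2 gives $\sigma^2-s\sigma_z^2\to0$ in $L^1$.

As $\eta\to0$, the hypotheses on $\alpha$ ensure that $r$, $\beta$ and $\sigma_z$ tend to the real values in the statement. Apply Theorem 1 at fixed $\eta$, let $n\to\infty$, and then let $\eta\to0$ along a sequence. ∎
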